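# A Short Proof of the Factor-Two Sensor Selection Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing $k$ sensors to localize a target in the plane. Each measurement is a known convex polygonal set containing the target, and the error of a selection is the area common to its measurements. Isler and Bajcsy gave a polynomial-time 2-approximation for this problem by showing that six sensors come within a factor of two of all sensors together. We give a short, self-contained proof of their theorem, with five sensors in place of six. The proof optimizes no enclosing figure. It selects five edges of the uncertainty polygon directly and compares a trapezoid with two triangles.

## Note to Practitioners

Suppose the measurements are known convex polygonal regions whose intersection is a bounded polygon of positive area. Take any edge of this polygon, the two edges at a vertex farthest from its line, and two edges that meet the parallel line halfway to that vertex. The sensors that produce these edges have at most twice the error of the whole network.

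**Index Terms:** Sensor selection, localization, approximation algorithms, convex polygons.

## I. INTRODUCTION

This paper concerns the estimation of a target's position from a limited number of sensors. In the bounded uncertainty model, each sensor confines the target to a region, and measurements are combined by intersection. Additional sensors can only shrink the intersection, but they consume energy and bandwidth. It is therefore natural to ask how much accuracy is lost when only a few are used.

For convex polygonal measurements in the plane, Isler and Bajcsy [1] showed that six sensors lose at most a factor of two in area. From this they obtained their main theorem, a polynomial-time 2-approximation for selecting $k$ sensors. Their proof rests on two structural properties of the minimum enclosing parallelogram (see [2]). Rote [3] later gave a concise treatment of this parallelogram, based on longest chords and parallel supporting lines.

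Isler and Magdon-Ismail [4] reduced the number of sensors to four, which is best possible, and extended the result to higher dimensions. That four sensors achieve *some* constant factor also follows from the volume Helly theorem of Bárány, Katchalski and Pach [5].

In the present work, we prove the theorem of [1] without any extremal figure. The area of a trapezoid depends only on its height and its midline, and not on the slopes of its legs. Hence whichever edges of the polygon lie at mid-height can serve as the legs. The argument uses five sensors. This improves on the count in [1], but it does not recover the count in [4].

Both estimates in the proof are classical. The lower bound by two triangles on a common chord appears in the usual proof that a convex polygon fits in a rectangle of twice its area [6], and in [3, Lemma 1]. Bounding an area by tangents at mid-height is the midpoint half of the Hermite–Hadamard inequality. Our contribution is to combine them into a rule for selecting edges, which we have not seen in earlier work.

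We fix the notation below. Section II states the problem, gives the proof, and compares it with its predecessors.

**Notation**

All half-planes are closed, and areas take values in $[0,\infty]$. The *half-plane of an edge* of a convex polygon is the half-plane that contains the polygon and has that edge on its boundary.

## II. THE SENSOR SELECTION PROBLEM

We are given a set $S=\{s_1,\dots,s_n\}$ of sensors and a budget $k$ with $1\le k\le n$. The problem $k$-SSP asks for a set of at most $k$ sensors with the least error, where error is defined as follows.

### A. Utility model

We use the model of [1]. The target's position is fixed, and the input specifies a measurement $\mu_i\subseteq\mathbb{R}^2$ for each sensor $s_i$. There are two assumptions:

(i) Each $\mu_i$ is given as an intersection of at most $m$ half-planes. It may be unbounded.

(ii) Each $\mu_i$ contains the target.

For $S'\subseteq S$, let $\mu(S')=\bigcap_{s_i\in S'}\mu_i$. The *error* of $S'$ is $\mathrm{Area}(\mu(S'))$, and a smaller error means a higher utility. Since $\mu(S)\subseteq\mu(S')$, no selection has a smaller error than $S$.

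### B. A 2-approximation for $k$-SSP

**Definition 1:** A *2-approximation algorithm* for $k$-SSP runs in polynomial time and returns at most $k$ sensors whose error is at most twice the least error achievable with $k$ sensors.

The following lemma is the heart of the proof.

**Lemma 2:** Let $C$ be a bounded convex polygon of positive area. There are at most five edges of $C$ whose half-planes intersect in a set $P$ with $\mathrm{Area}(P)\le 2\cdot\mathrm{Area}(C)$.

*Proof:* Call any edge the base, and place it on the $x$-axis with $C$ above it. Let $u$ be a point of the base, and let $v$ be a highest vertex, at height $h$. The line $y=h/2$ cuts $C$ in a segment $pq$ of length $w>0$, with $p$ on the left. Select

- the base,
- the two edges at $v$, and
- one edge containing $p$ and one edge containing $q$.

The polygon $C$ contains the triangles $pqu$ and $pqv$. They lie on opposite sides of $pq$ and each has altitude $h/2$, so

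$$\mathrm{Area}(C)\ \ge\ wh/2. \tag{1}$$

The base confines $P$ to $y\ge 0$. The two edges at $v$ confine $P$ to the wedge that they span. This wedge lies in $y\le h$, because neither edge rises from $v$.

The edges at $p$ and $q$ are not horizontal, since $C$ has points on both sides of $y=h/2$. Their half-planes therefore have the form $x\ge a(y)$ and $x\le b(y)$, where $a$ and $b$ are affine and $b(h/2)-a(h/2)=w$. Moreover, $a\le b$ on $[0,h]$, since $C$ has a point at each of these heights. Thus $P$ lies in a trapezoid with height $h$ and midline $w$, and

$$\mathrm{Area}(P)\ \le\ \int_0^h\big(b(y)-a(y)\big)\,dy\ =\ wh. \tag{2}$$

Inequalities (1) and (2) give the claim. ∎

Next, we pass from edges to sensors. We also cover intersections of zero or infinite area.

**Lemma 3:** There is a set $S'\subseteq S$ with $|S'|\le 5$ and $\mathrm{Area}(\mu(S'))\le 2\cdot\mathrm{Area}(\mu(S))$.

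*Proof:* Let $C=\mu(S)$, and let $\mathcal H$ be the family of all half-planes that define the measurements. It suffices to find at most five members of $\mathcal H$ whose intersection has area at most $2\cdot\mathrm{Area}(C)$. Indeed, each of them contains the measurement it came from, and we let $S'$ consist of the corresponding sensors.

If $\mathrm{Area}(C)=\infty$, any choice works. If $0<\mathrm{Area}(C)<\infty$, then $C$ is a bounded convex polygon and the half-plane of each of its edges belongs to $\mathcal H$, so Lemma 2 applies.

If $\mathrm{Area}(C)=0$, take a point $z\in C$ and consider the inner normals of the members of $\mathcal H$ whose boundary passes through $z$. No vector has a positive inner product with all these normals, since a short step from $z$ along it would reach the interior of $C$. Hence the origin lies in their convex hull, and so in the convex hull of at most three of them. The corresponding half-planes have no common interior point, so their intersection has area zero. ∎

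The main theorem of [1] now follows.

**Theorem 4:** Under assumptions (i) and (ii), $k$-SSP has a 2-approximation algorithm.

*Proof:* If $k\le 4$, try all $O(n^4)$ sets of $k$ sensors and return the best one, which is optimal. If $k\ge5$, return the set $S'$ constructed in Lemma 3. For an optimal selection $S^*$,

$$\mathrm{Area}(\mu(S'))\ \le\ 2\cdot\mathrm{Area}(\mu(S))\ \le\ 2\cdot\mathrm{Area}(\mu(S^*)).$$

Both cases take polynomial time, as detailed next. ∎

**Running Time:** We count arithmetic operations and comparisons. The intersection of $N$ half-planes, with the half-plane responsible for each edge, can be computed in $O(N\log N)$ time. So can the convex hull of $N$ points [7]. For $k\le4$, the enumeration therefore takes $O(n^k m\log(2m))$ time.

For $k\ge5$, we compute $C$ once. If its area is positive and finite, one pass around its boundary finds $v$, and a second pass finds the edges at $p$ and $q$. If its area is zero, we find the required normals by triangulating their convex hull. The total is $O(mn\log(mn))$. This is the bound that [1] obtains for $k\ge6$.

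**Corollary 5:** Under assumptions (i) and (ii), at most five sensors whose error is within a factor of two of the error of $S$ can be found in $O(mn\log(mn))$ time.

### C. Comparison with earlier proofs

The earlier arguments first find a small figure enclosing $C$. They must then show that enough of its sides lie along edges of $C$, since a side that touches only a vertex can cost two sensors.

The proof in [1] uses a minimum enclosing parallelogram. It quotes two facts: each pair of opposite sides includes one that lies along an edge, and the contact points of opposite sides are aligned. The treatment in [3] yields such facts more directly. It still needs a longest chord in a given direction, parallel supporting lines at the ends of that chord, and a tilting argument to bring a side onto an edge.

The route to four sensors that we know, and recall as that of [4], uses a minimum enclosing triangle. It needs Gross's theorem that this triangle has area at most $2\cdot\mathrm{Area}(C)$ [8]. It also needs the fact that the triangle can be chosen with two sides along edges of $C$ [9].

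Lemma 2 needs none of these results. The base is arbitrary, and the chord is fixed by its height. The lines at the ends of the chord need not be parallel, so we take edges of $C$ from the outset and never move a line. Only the top of the trapezoid can cost two sensors, which gives the count $1+2+1+1=5$.

## III. CONCLUDING REMARKS

We gave a short proof that $k$-SSP has a 2-approximation when the measurements are convex polygonal subsets of the plane containing the target. The factor of two comes from comparing a trapezoid of area $wh$ with two triangles of total area $wh/2$. The same comparison yields a five-sensor selection rule that takes two passes around the uncertainty polygon. We do not know whether an equally direct rule attains the optimal count of four.
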